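# The memory–sample trade-off of instrumental variable regression: a primal-dual approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the accuracy of one-pass instrumental variable regression depends on memory when the instruments are many and weak. Consider $n$ observations, $m$ instruments of joint strength $\mu$, and $d$ regressors. With $S\gtrsim d\log n$ bits of memory, we show that the minimax squared error for an identified coefficient is

$$
\min\Big\{1,\ \max\Big\{1,\frac mS\Big\}\Big(\frac1{n\mu}+\frac{m}{n^2\mu^2}\Big)\Big\},
$$

up to constants and one factor $\log n$ in the memory. The upper bound is attained by a stochastic primal-dual recursion, which we analyze through a Lyapunov function with a cross term on the identified subspace. The lower bound applies to every one-pass algorithm, even in the Gaussian model with one regressor. In particular, the advantage of the jackknife over two-stage least squares can be kept in full with memory nearly linear in $m$, and it is lost gradually below that.

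## 1 Introduction

Instrumental variable (IV) regression is a basic tool for estimating causal effects under confounding. In many applications there are a large number $m$ of instruments, each carrying little information. Without computational limits, this regime is well understood in terms of the concentration parameter $n\mu$. Two-stage least squares (2SLS) needs $n\mu\gg m$ for consistency, whereas bias-corrected and jackknife estimators need only $n\mu\gg\sqrt m$ (Angrist et al., 1999; Chao and Swanson, 2005; Chao et al., 2012). The latter threshold cannot be improved (Mikusheva and Sun, 2022).

Much less is known when the data arrive as a stream. Existing streaming estimators either store matrices with $md$ or $m^2$ entries or have been analyzed only for fixed dimensions. To our knowledge, two questions have remained open. Can the $\sqrt m$ threshold be reached while storing only vectors? And what accuracy is possible with still less memory?

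We answer both questions. Our starting point is the analysis of distributed TD-learning by Lim and Lee (2023). They control primal-dual dynamics with a rank-deficient coupling by projecting the undamped variable and adding a cross term to a quadratic Lyapunov function. IV regression has the same structure, with the regression coefficient as the undamped variable and the unidentified directions as the null space. Our contributions are the following.

1. **Linear memory.** A recursion on $m+d$ numbers has mean-squared error $O\big(\frac1{n\mu}+\frac m{n^2\mu^2}\big)$ in every identified direction (Theorem 4). The bound does not depend on $d$. It allows heteroskedasticity and a first stage of any rank.
2. **Sublinear memory.** A version that uses $S$ bits in total, including its random seed, loses at most a factor of order $(m\log n)/S$ (Theorem 6).
3. **Lower bound.** Every $S$-bit one-pass estimator loses a factor of order $m/S$, at every sample size, until its error reaches a constant (Theorem 7). Hence the consistency threshold for $S\le m$ is $n\mu\gg m/\sqrt S$, up to a logarithm.

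**Related Works.** Della Vecchia and Basu (2025) studied an online form of 2SLS, and Chen et al. (2023) studied a stochastic generalized method of moments. Both maintain an $m\times m$ matrix. With one sample per instrument draw, Chen et al. (2024) obtained the rate $O(n^{-1+\iota})$ for any $\iota>0$, using a linear first stage stored as an $m\times d$ matrix. Chen et al. (2026) developed a first-order mini-batch method, with limit theory for fixed $m$ and $d$. The two-term form of the unconstrained variance goes back to Bekker (1994).

The link between IV regression and TD-learning is due to Bradtke and Barto (1996). Our recursion is the gradient TD update of Sutton et al. (2008), applied to a rectangular system with a particular ratio of step-sizes. Li et al. (2024) gave finite-sample bounds for a related update with a square nonsingular system. Na and Lee (2026) treated singular systems by regularization.

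Memory–sample lower bounds are known for parities (Raz, 2016), sparse regression (Steinhardt and Duchi, 2015), correlation detection (Dagan and Shamir, 2018), and high-accuracy regression (Sharan et al., 2019). The closest results to our lower bound concern communication. Barnes et al. (2020) bounded the Fisher information of quantized samples, and we use a form of their inequality. Hadar et al. (2019) showed that two parties exchanging $S$ bits estimate a correlation with squared error of order $1/S$. In our problem, the $n$ successive memory states total $nS$ bits and may together reveal the entire first stage. The proof must therefore use the fact that the algorithm forgets.

## 2 Preliminaries

### 2.1 Instrumental variable regression

We observe i.i.d. copies $o_1,\dots,o_n$ of $(z,x,y)\in\mathbb R^m\times\mathbb R^d\times\mathbb R$, where

$$
y=x^\top\theta^*+\epsilon,\qquad \mathbb E[z\epsilon]=0 .
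$$

Let $A:=\mathbb E[zx^\top]$, and let $\Pi:=A^\dagger A$ be the projection onto its row space. The moment equation determines $a^\top\theta^*$ exactly when $\Pi a=a$. We call such a direction *identified*.

**Assumption 1.** We have $\|\theta^*\|\le1$,

$$
\mathbb E[\|x\|^2zz^\top]\preceq I,\qquad \mathbb E[\epsilon^2zz^\top]\preceq I,
$$

and every nonzero eigenvalue of $A^\top A$ is at least $\mu\in(0,1]$.

We write $\mathcal P(m,d,\mu)$ for this class of models. The two matrix inequalities fix the units. They hold, for example, if $\mathbb E[zz^\top]\preceq I$, $\mathbb E[\|x\|^2\mid z]\le1$ and $\mathbb E[\epsilon^2\mid z]\le1$. For orthonormal instruments, $n\mu$ plays the role of the concentration parameter. For correlated instruments, the two agree up to the condition number of $\mathbb E[zz^\top]$.

### 2.2 Streaming estimators

An *$S$-bit estimator* has states $h_0,\dots,h_n\in\{0,1\}^S$. The state $h_0$ is independent of the data, and $h_k$ is drawn from a Markov kernel given $(h_{k-1},o_k)$. The output $\hat\theta$ is a function of $h_n$. The kernels may depend on $k,n,m,d,\mu$, and computation is free.

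The minimax error $\mathcal R(n,S)$ is the infimum of all $r$ for which some $S$-bit estimator satisfies

$$
\mathbb P\big[(a^\top(\hat\theta-\theta^*))^2>r\big]\le\tfrac14
$$

for every model in $\mathcal P(m,d,\mu)$ and every identified unit vector $a$. Throughout, we write

$$
\psi:=\frac1{n\mu}+\frac m{n^2\mu^2}.
$$

## 3 Analysis of the primal-dual dynamics

Let $M\in\mathbb R^{m\times d}$ have arbitrary rank, with nonzero singular values in $[1,L]$. Consider

$$
\dot\xi=J\xi,\qquad J:=\begin{bmatrix}-I&-M\\ M^\top&0\end{bmatrix}.
$$

Only the first block is damped, and the component of the second block in the null space of $M$ does not move. Following Lim and Lee (2023), we discard that component and work on the invariant subspace $\mathcal X:=\mathbb R^m\times\operatorname{range}(M^\top)$.

Their Lyapunov matrix, which builds on Qu and Li (2019), has the coupling matrix as its off-diagonal block. With identity damping it certifies a rate of order $L^{-2}$. In our application $L^2=1/\mu$, so this loss would be too large. We use the pseudo-inverse instead. Inverse couplings of this kind are familiar in hypocoercivity (Dolbeault et al., 2015; Arnold et al., 2021).

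**Lemma 2.** Let

$$
P:=\begin{bmatrix}I&\frac12(M^\dagger)^\top\\ \frac12M^\dagger&I\end{bmatrix}.
$$

Then $\frac12I\preceq P\preceq\frac32I$, and $2\xi^\top PJ\xi\le-\xi^\top P\xi$ for all $\xi\in\mathcal X$.

This inequality yields a discrete-time contraction in which $L$ restricts only the step-size.

**Theorem 3.** Suppose $0<\alpha_i\le1/(24L^2)$. Let $\Phi_{k,l}:=(I+\alpha_{k-1}J)\cdots(I+\alpha_lJ)$ for $l<k$, and $\Phi_{k,k}:=I$. Then, for $\xi\in\mathcal X$,

$$
\|\Phi_{k,l}\xi\|^2\le3\prod_{i=l}^{k-1}\Big(1-\frac{\alpha_i}2\Big)\|\xi\|^2 .
$$

Both proofs are in Appendix C.

## 4 Streaming instrumental variable regression

The moment equation can be written as the saddle-point problem

$$
\min_\theta\max_w\ \mathbb E[w^\top z(y-x^\top\theta)]-\tfrac12\|w\|^2 .
$$

Algorithm 1 applies stochastic descent-ascent to it. The step-size of $\theta$ is $1/\mu$ times that of $w$. With this ratio, the two variables relax on the same time scale.

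> **Algorithm 1: Primal-dual IV regression**
>
> Set $K=3000$, $n_0=K\sqrt m/\mu$, $w_0=0$ and $\theta_0=0$. Fix a grid width $\Delta\ge0$.
>
> For $k=0,\dots,n-1$, read $(z,x,y)=o_{k+1}$, set $\alpha_k=6/(k+n_0)$, and update
> $$w_{k+1}=w_k+\alpha_k\big(z(y-x^\top\theta_k)-w_k\big),\qquad \theta_{k+1}=\theta_k+\frac{\alpha_k}{\mu}\,x\,z^\top w_k .$$
> If $\Delta>0$, round each new entry at random to a neighboring point of $\Delta\mathbb Z$, preserving its mean.

Let $\tilde\theta_k:=\theta_k-\theta^*$, $\xi_k:=(w_k,\sqrt\mu\,\Pi\tilde\theta_k)$ and $M:=A/\sqrt\mu$. Jensen's inequality gives

$$
\|A^\top w\|^2\le\mathbb E[\|x\|^2(z^\top w)^2]\le\|w\|^2,
$$

so Section 3 applies with $L^2=1/\mu$. Since $A\Pi=A$, the projected iterate satisfies

$$
\xi_{k+1}=(I+\alpha_kJ)\xi_k+\alpha_k\eta_k+\varrho_k. \tag{1}
$$

Here $\varrho_k\in\mathcal X$ is the rounding error in these coordinates, and

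$$
\eta_k:=\zeta_k-\mathbb E[\zeta_k\mid\mathcal F_k],\qquad
\zeta_k:=\begin{bmatrix}z(\epsilon-x^\top\tilde\theta_k)\\ \mu^{-1/2}\,\Pi x\,z^\top w_k\end{bmatrix}\in\mathcal X,
$$

where $\mathcal F_k$ is the history before $o_{k+1}$ is read.

### 4.1 Linear memory case

**Theorem 4.** Let Assumption 1 hold, and let $3n(m+d)(n+n_0)\Delta^2\le1$. For the orthogonal projection $\Pi_0$ onto any $j$-dimensional space of identified directions,

$$
\mathbb E\|\Pi_0(\theta_n-\theta^*)\|^2\le\frac{1700\,j}{\mu(n+n_0)}+\frac{4n_0^2}{(n+n_0)^2}
=O\Big(\frac j{n\mu}+\frac m{n^2\mu^2}\Big).
$$

Moreover, $\mathbb E[\|w_k\|^2+\|\theta_k\|^2]\le14(m+d)$ for all $k\le n$.

The proof is in Appendix D.1. We have not optimized the constants.

The vector $w_k$ depends only on earlier observations. No observation is therefore paired with itself, which removes the bias of 2SLS as the jackknife does. The noise in $w$ is governed by the *operator norm* of $\mathbb E[\tilde\theta_k\tilde\theta_k^\top]$, while the noise in $\theta$ is governed by the *trace* of $\mathbb E[w_kw_k^\top]$. Tracking these two quantities separately shows that their feedback has gain of order $m/(\mu n_0)^2$. This is the source of the $\sqrt m$ threshold.

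The unidentified part of $\theta_k$ does not contract, and it also enters the noise. Its total drift turns out to be summable.

### 4.2 Sublinear memory case

To reduce memory further, we replace the instruments by $s$ random combinations of them. Limited independence keeps the seed short, as in Clarkson and Woodruff (2009).

**Lemma 5.** There are absolute constants $c_0,c_1\ge2$ with the following property. Let $c_0d\le s\le m$ and $q=2\lceil\log_2s\rceil$. Let $\Omega\in\{\pm1\}^{s\times m}$ have $2q$-wise independent uniform entries. For each model in $\mathcal P(m,d,\mu)$, with probability at least $0.9$ over $\Omega$, the law of

$$
\big(\Omega z/\sqrt{c_1m},\ x,\ y\big)
$$

belongs to $\mathcal P\big(s,d,\frac{\mu s}{2c_1m}\big)$, with the same $\theta^*$ and the same identified directions.

Running Algorithm 1 on the sketched observations gives the following bound.

**Theorem 6.** There are absolute constants $C_0,C$ such that, for $n\ge3$, $d\le m$ and $S\ge C_0d\log n$,

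$$
\mathcal R(n,S)\le C\min\Big\{1,\ \max\Big\{1,\frac{m\log n}S\Big\}\psi\Big\}.
$$

The proofs are in Appendices D.2 and D.3. The primal-dual recursion matters here. An estimator that stored the sketched first-stage matrix could afford $d$ times fewer instruments.

## 5 Lower bound

Sketching discards most of the instruments without looking at the data. One might hope to do better by learning which combinations are strong, or by revising the stored combinations over time. The next theorem limits any such gain to the logarithmic factor.

**Theorem 7.** There is an absolute constant $c>0$ such that, for all $n\ge3$, all $m,d,S\ge1$ and all $\mu\le1/8$,

$$
\mathcal R(n,S)\ge c\min\Big\{1,\ \max\Big\{1,\frac mS\Big\}\psi\Big\}.
$$

For $d=1$, the bound holds over jointly Gaussian models in which $\epsilon$ is independent of $z$ and $\mathbb E[zz^\top]$ has condition number at most two.

The proof is in Appendix E. The score for the coefficient is a weighted sum of inner products $g^\top v_k$, where $g$ is the posterior mean of the first-stage signs and $v_k$ is fresh Gaussian noise. At step $k$, the new state can retain only $O(S)$ units of the variance of $v_k$. The algorithm would like to spend them in the direction of $g$, but its old state holds only $S$ bits about $g$. These two budgets *add*. As a result, the algorithm retains only a fraction $O(S/m)$ of the Fisher information.

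Theorems 6 and 7 have two consequences for $C_0d\log n\le S\le m$ and $\mu\le1/8$.

- **Consistency.** The condition $n\mu\sqrt S/m\to\infty$ is necessary for $\mathcal R(n,S)\to0$. The condition $n\mu\sqrt{S/\log n}\,/m\to\infty$ is sufficient. Up to the logarithm, this interpolates between the thresholds of 2SLS and the jackknife.
- **Efficiency.** The loss $m/S$ persists when $n\mu\gg m$. Thus an error of the optimal order requires $\Omega(m)$ bits, even though the target is a single number.

| Work | Stored numbers | Guarantee | Memory lower bound |
|---|---|---|---|
| Chao et al. (2012) | unrestricted | asymptotic, $n\mu\gg\sqrt m$, fixed $d$ | no |
| Chen et al. (2023) | order $m^2$ | asymptotic, fixed $m,d$ | no |
| Chen et al. (2024), one-sample method | order $md$ | $O(n^{-1+\iota})$ | no |
| Chen et al. (2026) | depends on mini-batches | asymptotic, fixed $m,d$ | no |
| This paper | $O(s)$, for $c_0d\le s\le m$ | $O(\frac ms\psi)$ for all $n$ | matches up to $\log n$ |

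*Table 1: Comparison with earlier IV estimators.*

## 6 Conclusion

We have characterized the minimax error of one-pass IV regression as a function of sample size, instrument strength, number of instruments and memory. A projected primal-dual Lyapunov function gives the upper bound, and a Fisher information inequality for streaming algorithms gives the lower bound.

The two bounds match up to constants when $S\gtrsim m\log n$. For smaller $S$ they differ by at most the word length $\log n$, which we have not removed. Other open directions are multiple passes, adaptation to unknown $\mu$, and sharp dependence on an ill-conditioned instrument covariance.

# Appendix

## A Notations

$\|\cdot\|$: Euclidean or operator norm; $\|\cdot\|_F$: Frobenius norm; $M^\dagger$: Moore–Penrose inverse; $\preceq$: positive semidefinite order; $\mathrm{KL}$ and $\mathsf I(\cdot\,;\cdot)$: relative entropy and mutual information, in nats; $C$: an absolute constant that may change between lines.

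A vector $g$ is *$\kappa$-sub-Gaussian* if $\mathbb E e^{t^\top g}\le e^{\kappa\|t\|^2/2}$ for all $t$.

## B Technical lemmas

We use the Donsker–Varadhan inequality

$$
\mathbb E_\nu f\le \mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^f. \tag{2}
$$

**Lemma 8** (cf. Barnes et al., 2020). Let $v\sim N(0,I)$, and let $h$ take at most $2^S$ values. Put $\bar v:=\mathbb E[v\mid h]$ and $B:=\mathbb E[\bar v\bar v^\top]$. Then $B\preceq I$ and $\operatorname{tr}B\le2S$.

*Proof.* The first claim is Jensen's inequality. For the second, apply (2) to the law of $v$ given $h$, with $\nu_0=N(0,I)$ and $f(v)=\bar v^\top v$. This bounds $\|\bar v\|^2/2$ by the relative entropy. Averaging over $h$ gives $\operatorname{tr}B\le2\mathsf I(v;h)\le2S$. ∎

The next lemma combines the Gaussian linearization of Hsu et al. (2012) with the decoupling argument of Russo and Zou (2016).

**Lemma 9.** Let $g$ be $\kappa$-sub-Gaussian. Let $B$ be a function of a random element $Z$, with $0\preceq B\preceq I$ and $\operatorname{tr}B\le b$. Then

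$$
\mathbb E[g^\top Bg]\le\kappa\big(4\mathsf I(g;Z)+2b\big).
$$

*Proof.* First fix $B$, and let $\gamma\sim N(0,I)$ be independent of $g$. Then

$$
\mathbb E e^{g^\top Bg/(4\kappa)}=\mathbb E e^{\gamma^\top B^{1/2}g/\sqrt{2\kappa}}\le\mathbb E e^{\gamma^\top B\gamma/4}=\det(I-B/2)^{-1/2}\le e^{b/2}.
$$

The last step uses $-\log(1-t)\le2t$ on $[0,\frac12]$. Now apply (2) with $\nu$ the law of $g$ given $Z$, $\nu_0$ the marginal law of $g$, and $f(g)=g^\top Bg/(4\kappa)$. Averaging over $Z$ proves the claim. ∎

**Lemma 10** (Vershynin, 2018, Theorem 4.6.1). Let $G\in\mathbb R^{N\times r}$ have independent, centered, isotropic, $1$-sub-Gaussian rows. For $t\ge0$, with probability at least $1-2e^{-t^2}$,

$$
\|G^\top G/N-I\|\le C\max\{\tau,\tau^2\},\qquad \tau=(\sqrt r+t)/\sqrt N .
$$

Integrating this tail gives, for $q\ge1$,

$$
\big(\mathbb E\|G^\top G/N-I\|^q\big)^{1/q}\le C\Big(\sqrt{\tfrac{r+q}N}+\tfrac{r+q}N\Big). \tag{3}
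$$

## C Proofs for Section 3

### C.1 Proof of Lemma 2

Since $\|M^\dagger\|\le1$, we have $\|P-I\|\le\frac12$. The matrices $MM^\dagger$ and $M^\dagger M$ are orthogonal projections, and direct multiplication gives

$$
PJ+J^\top P=\begin{bmatrix}-2I+MM^\dagger&-\frac12(M^\dagger)^\top\\-\frac12M^\dagger&-M^\dagger M\end{bmatrix}
=-P+\begin{bmatrix}MM^\dagger-I&0\\0&I-M^\dagger M\end{bmatrix}.
$$

In the last matrix, the upper block is negative semidefinite. The lower block vanishes on $\operatorname{range}(M^\top)$. ∎

### C.2 Proof of Theorem 3

Let $V(\xi):=\xi^\top P\xi$. Since $\|J\|\le1+L\le2L$, we have

$$
V(J\xi)\le6L^2\|\xi\|^2\le12L^2V(\xi).
$$

For $\xi\in\mathcal X$ and $0<\alpha\le1/(24L^2)$, Lemma 2 then gives

$$
V(\xi+\alpha J\xi)\le(1-\alpha+12L^2\alpha^2)V(\xi)\le(1-\alpha/2)V(\xi).
$$

Iterate this on the invariant subspace $\mathcal X$, and use $\frac12I\preceq P\preceq\frac32I$. ∎

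## D Proofs for Section 4

### D.1 Proof of Theorem 4

Write $t_k:=k+n_0$. We have $\alpha_k\le6\mu/K\le\mu/24$, and

$$
1-\alpha_i/2=1-3/t_i\le(t_i/t_{i+1})^3.
$$

Theorem 3 therefore gives

$$
\|\Phi_{k,l}\xi\|^2\le3(t_l/t_k)^3\|\xi\|^2\qquad(\xi\in\mathcal X). \tag{4}
$$

Let $\Sigma_k:=\mathbb E[\tilde\theta_k\tilde\theta_k^\top]$. We prove by induction on $k\le n$ that

$$
\|\Sigma_k\|\le6,\qquad \mathbb E\|w_k\|^2\le4Km/t_k. \tag{5}
$$

Both bounds hold at $k=0$. Suppose that they hold for all $l<k$.

**Step 1: the noise.** The observation $o_{l+1}$ is independent of $(w_l,\theta_l)$. By Assumption 1,

$$
\mathbb E[(\epsilon-x^\top\tilde\theta_l)^2zz^\top]\preceq2I+2\,\mathbb E[(x^\top\Sigma_lx)zz^\top]\preceq14I,
$$

$$
\mathbb E\|xz^\top w_l\|^2\le\mathbb E\|w_l\|^2\le4Km/t_l. \tag{6}
$$

Conditional centering does not increase second moments. Hence, for a deterministic block matrix $D=[D_1\ D_2]$ of rank at most $j$,

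$$
\mathbb E\|D\eta_l\|^2\le28\|D_1\|_F^2+2\|D_2\|^2\frac{4Km}{\mu t_l}
\le2\|D\|^2\Big(14j+\frac{4Km}{\mu t_l}\Big). \tag{7}
$$

**Step 2: the projected iterate.** Unrolling (1) gives

$$
\xi_k=\Phi_{k,0}\xi_0+\sum_{l<k}\Phi_{k,l+1}(\alpha_l\eta_l+\varrho_l).
$$

The vector $\xi_0$ is deterministic, with $\|\xi_0\|^2\le\mu$. The sequence $\eta_0,\varrho_0,\eta_1,\varrho_1,\dots$ consists of martingale differences, so cross terms have mean zero. Also, $\mathbb E\|\varrho_l\|^2\le(m+d)\Delta^2$.

Let $\Gamma$ be deterministic, with $\|\Gamma\|\le1$ and rank at most $j$, where $j\ge1$. Apply (7) to $D=\Gamma\Phi_{k,l+1}\operatorname{diag}(I,\Pi)$. By (4), $\|D\|^2\le3(t_{l+1}/t_k)^3$. Since $216(t_{l+1}/t_l)^3\le240$, we obtain

$$
\mathbb E\|\Gamma\xi_k\|^2\le\frac{3\mu n_0^3}{t_k^3}+\frac{240}{t_k^3}\sum_{l<k}\Big(14jt_l+\frac{4Km}\mu\Big)+3n(m+d)\Delta^2 .
$$

The last term is at most $1/t_k$. Using $\sum_{l<k}t_l\le t_k^2/2$ and $k\le t_k$,

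$$
\mathbb E\|\Gamma\xi_k\|^2\le\frac{3\mu n_0^3}{t_k^3}+\frac{1700j}{t_k}+\frac{960Km}{\mu t_k^2}. \tag{8}
$$

First take $\Gamma=[I\ 0]$ and $j=m$. Since $\mu n_0=K\sqrt m$ and $\mu t_k\ge K$,

$$
\mathbb E\|w_k\|^2\le(3K+1700+960)\frac m{t_k}\le\frac{4Km}{t_k}.
$$

Next take $\Gamma=[0\ \Pi_0]$ and divide (8) by $\mu$:

$$
\mathbb E\|\Pi_0\tilde\theta_k\|^2\le\frac{3n_0^3}{t_k^3}+\frac{1700j}{\mu t_k}+\frac{960}K\,\frac{n_0^2}{t_k^2}. \tag{9}
$$

For $j=1$, the right side is at most $3+2660/K\le4$.

**Step 3: the null space.** Since $(I-\Pi)A^\top=0$, the process $(I-\Pi)\tilde\theta_l$ is a martingale. By (6) and $\sum_lt_l^{-3}\le n_0^{-2}$,

$$
\mathbb E\|(I-\Pi)\tilde\theta_k\|^2\le1+\frac{144Km}{\mu^2n_0^2}+n(m+d)\Delta^2\le1+\frac{144}K+\frac1{3t_n}\le2 .
$$

For every unit vector $a$, the Minkowski and Cauchy–Schwarz inequalities now give

$$
a^\top\Sigma_ka\le\big(2\|\Pi a\|+\sqrt2\,\|(I-\Pi)a\|\big)^2\le6 .
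$$

This completes the induction.

The first claim of the theorem follows from (9) at $k=n$. The second follows from (5), which gives $\mathbb E\|w_k\|^2\le4\sqrt m$ and $\mathbb E\|\theta_k\|^2\le12d+2$. ∎

### D.2 Proof of Lemma 5

Let the columns of $O\in\mathbb R^{m\times r}$ be an orthonormal basis of $\operatorname{range}(A)$, so that $r\le d$. Define

$$
E_1:=\tfrac1sO^\top\Omega^\top\Omega O-I,\qquad E_2:=\tfrac1m\Omega\Omega^\top-I .
$$

Both matrices are symmetric, of size at most $s$. Because $q$ is even, $\mathbb E\|E_i\|\le(\mathbb E\operatorname{tr}E_i^q)^{1/q}$.

The trace is a polynomial of degree at most $2q$ in the entries of $\Omega$. Its mean is therefore the same as for fully independent signs. For such signs, use $\operatorname{tr}E_i^q\le s\|E_i\|^q$ and $s^{1/q}\le\sqrt2$, and apply (3) to $G=\Omega O$ and $G=\Omega^\top$. If $c_0$ is large enough, this gives

$$
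\mathbb E\|E_1\|\le C\Big(\sqrt{\tfrac{d+q}s}+\tfrac{d+q}s\Big)\le\frac1{40},\qquad \mathbb E\|E_2\|\le C .
$$

By Markov's inequality, with probability at least $0.9$ we have both $\|E_1\|\le\frac12$ and $\|\Omega\|^2\le c_1m$, for an absolute constant $c_1$.

On this event, $R:=\Omega/\sqrt{c_1m}$ satisfies $RR^\top\preceq I$. Thus replacing $z$ by $Rz$ preserves both matrix inequalities in Assumption 1, as well as the moment equation. Moreover, for every $\theta$,

$$
\|RA\theta\|^2\ge\frac s{2c_1m}\|A\theta\|^2 .
$$

Hence $RA$ has the same null space as $A$, and it has the claimed strength. ∎

### D.3 Proof of Theorem 6

The output $\hat\theta=0$ has squared error at most one. We may therefore assume $\psi<1$, which implies $m\le n^2$ and $1/\mu\le n$.

Let $s:=\lfloor S/(C_1\log n)\rfloor$, where the absolute constant $C_1$ is chosen below. Taking $C_0$ large relative to $C_1$ ensures $s\ge c_0d$.

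- If $s\ge m$, run Algorithm 1 on the original data, and set $(m',\mu')=(m,\mu)$.
- If $s<m$, run it on the sketch of Lemma 5, with parameters $(m',\mu')=(s,\frac{\mu s}{2c_1m})$.

Let $\Delta$ be the largest power of two allowed by Theorem 4 for these parameters. If an entry of an iterate ever exceeds $\sqrt{280n(m'+d)}$ in absolute value, enter an absorbing state with output zero.

**Memory.** Both $1/\Delta$ and the overflow threshold are bounded by a fixed power of $n$. The iterates therefore occupy $O(s\log n)$ bits.

To generate $\Omega$, draw a uniform polynomial of degree less than $2q$ over $\mathbb F_{2^b}$, where $b=\lceil\log_2(sm)\rceil$. Evaluate it at $sm$ distinct points, and use the first bit of each value as a sign. These signs are $2q$-wise independent and can be recomputed from the $2qb=O(s\log n)$ bits of the coefficients. For $C_1$ large enough, the whole state fits in $S$ bits.

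**Error.** The sketch fails with probability at most $0.1$. Given a successful sketch, the last claim of Theorem 4 and a union bound limit the overflow probability to $0.05$. For the run without the overflow rule, Theorem 4 with $j=1$ and Markov's inequality give, with probability at least $0.9$,

$$
(a^\top\tilde\theta_n)^2\le C\Big(\frac1{n\mu'}+\frac{m'}{n^2\mu'^2}\Big)\le C\max\Big\{1,\frac ms\Big\}\psi .
$$

The three failure probabilities sum to at most $1/4$. ∎

## E Proof of Theorem 7

It suffices to treat $d=1$, since $x$ and $\theta^*$ can be padded with zeros. Fix an $S$-bit estimator.

### E.1 A Gaussian family

Let $\delta^2:=8\mu/m$, so that $m\delta^2\le1$. For $\sigma\in\{\pm1\}^m$ and $\varphi\in[0,\pi/4]$, let $(x,y)\sim N(0,I_2)$ and

$$
2z=\delta(x\cos\varphi+y\sin\varphi)\,\sigma+\gamma,
$$

where $\gamma\sim N(0,I_m)$ is independent of $(x,y)$. Put $\theta^*:=\tan\varphi\in[0,1]$. Then

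$$
\epsilon=\frac{y\cos\varphi-x\sin\varphi}{\cos\varphi}
$$

is centered and independent of $z$. Gaussian moment formulas give

$$
4\,\mathbb E[zz^\top]=I+\delta^2\sigma\sigma^\top,\qquad \|A\|^2=\tfrac14m\delta^2\cos^2\varphi\ge\mu,
$$

$$
4\,\mathbb E[x^2zz^\top]\preceq(1+3m\delta^2)I,\qquad 4\,\mathbb E[\epsilon^2zz^\top]\preceq2(1+m\delta^2)I .
$$

Each of these models thus lies in $\mathcal P(m,1,\mu)$ and has the properties stated in the theorem. We draw $\sigma$ uniformly, once for the whole stream, and write $\mathbb P_\varphi$ for the resulting law.

### E.2 An augmented experiment

The law of $(x_k,y_k)_{k\le n}$ does not depend on $(\sigma,\varphi)$. In this subsection and the next, we condition on these variables. Define

$$
r_k:=\sqrt{x_k^2+y_k^2},\qquad Q:=\sum_kr_k^2,\qquad p_k:=\frac{r_k^2}Q,\qquad \rho:=\delta^2Q,\qquad \kappa:=\min\{1,2\rho\}.
$$

Given $\sigma$, draw independent vectors

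$$
X_k\sim N(\delta r_k\cos\varphi\;\sigma,\ I),\qquad Y_k\sim N(\delta r_k\sin\varphi\;\sigma,\ I).
$$

Then $(x_kX_k+y_kY_k)/(2r_k)$ has the conditional law of $z_k$. We may therefore regard $h_k$ as drawn from a kernel given $(h_{k-1},X_k,Y_k)$. This kernel does not depend on $(\sigma,\varphi)$.

Fix $\varphi$ and rotate:

$$
u_k:=X_k\cos\varphi+Y_k\sin\varphi,\qquad v_k:=Y_k\cos\varphi-X_k\sin\varphi,\qquad W:=\sum_kr_ku_k .
$$

Under $\mathbb P_\varphi$, we have $u_k\sim N(\delta r_k\sigma,I)$ given $\sigma$. The $v_k$ are i.i.d. $N(0,I)$ and independent of $(\sigma,u_{1:n})$.

After averaging over $\sigma$, the density of $(X_k,Y_k)_{k\le n}$ relative to the standard Gaussian measure is

$$
e^{-m\rho/2}\prod_{i=1}^m\cosh(\delta W_i).
$$

Since $\partial_\varphi u_k=v_k$, the score is

$$
T=\delta\sum_kr_k\,g^\top v_k,\qquad g_i:=\tanh(\delta W_i).
$$

The $g_i$ are independent and symmetric, with $|g_i|\le\min\{1,|\delta W_i|\}$. Also, $\delta W_i$ is the sum of $\rho\sigma_i$ and an independent $N(0,\rho)$ variable. Hence

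$$
\mathbb E e^{tg_i}=\mathbb E\cosh(tg_i)\le\min\{e^{t^2/2},\,e^{t^2(\rho^2+\rho)/2}\}\le e^{\kappa t^2/2}.
$$

Thus $g$ is $\kappa$-sub-Gaussian. In particular,

$$
\mathbb E T^2=\rho\,\mathbb E\|g\|^2\le\kappa\rho m. \tag{10}
$$

### E.3 The information retained by the states

Let $\mathcal G_k$ be the $\sigma$-field generated by $(u_{1:n},h_{0:k})$, and put $\hat T:=\mathbb E[T\mid\mathcal G_n]$.

**Lemma 11.** For every $\varphi$,

$$
\mathbb E\hat T^2\le F:=\kappa\rho\,\min\Big\{m,\ 8S+2m(1+\rho)\sum_k\frac{p_k^2}{1-p_k}\Big\}.
$$

*Proof.* The first bound follows from (10) and Jensen's inequality.

For the second, write $\mathsf K_k$ for the transition kernel in the rotated coordinates, and $\mathsf N$ for the standard Gaussian law. Given $u_{1:n}$, the joint law of $(v_{1:n},h_{0:n})$ factorizes as

$$
\mathbb P(h_0)\prod_k\mathsf K_k(h_k\mid h_{k-1},u_k,v_k)\,\mathsf N(dv_k).
$$

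Given $\mathcal G_n$, the law of $v_k$ is therefore proportional to the $k$-th factor. It follows that

$$
\bar v_k:=\mathbb E[v_k\mid\mathcal G_n]=\mathbb E[v_k\mid h_{k-1},u_k,h_k].
$$

Given $\mathcal G_{k-1}$, the vector $v_k$ is standard Gaussian, and the law of $(v_k,h_k)$ depends only on $(h_{k-1},u_k)$. Consequently, $\mathbb E[\bar v_k\mid\mathcal G_{k-1}]=0$, and

$$
B_k:=\mathbb E[\bar v_k\bar v_k^\top\mid\mathcal G_{k-1}]
$$

is a function of $(h_{k-1},u_k)$ alone. Lemma 8, applied conditionally, gives $B_k\preceq I$ and $\operatorname{tr}B_k\le2S$.

The vector $g$ is $\mathcal G_0$-measurable. Hence $\hat T=\delta\sum_kr_kg^\top\bar v_k$ is a sum of martingale differences. By Lemma 9,

$$
\mathbb E\hat T^2=\rho\sum_kp_k\,\mathbb E[g^\top B_kg]\le\kappa\rho\sum_kp_k\big(4\mathsf I(g;h_{k-1},u_k)+4S\big). \tag{11}
$$

The chain rule and data processing give

$$
\mathsf I(g;h_{k-1},u_k)\le S+\mathsf I(W;u_k).
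$$

The residual $u_k-r_kW/Q$ has law $N(0,(1-p_k)I)$ and is independent of $(\sigma,W)$. The covariance of $u_k$ is $(1+\rho p_k)I$. Since the Gaussian law maximizes entropy for a given covariance,

$$
\mathsf I(W;u_k)\le\frac m2\log\frac{1+\rho p_k}{1-p_k}\le\frac{m(1+\rho)p_k}{2(1-p_k)}.
$$

Substituting into (11) and using $\sum_kp_k=1$ proves the lemma. ∎

Let $\mathcal E$ be any set of final states. The derivative of the density in Appendix E.2 grows at most exponentially in the data, uniformly in $\varphi$. We may therefore differentiate under the Gaussian integral. Since $\mathbb E\hat T=0$,

$$
\big|\partial_\varphi\mathbb P_\varphi(h_n\in\mathcal E)\big|
=\big|\mathbb E[\mathbf 1_{\{h_n\in\mathcal E\}}T]\big|
=\big|\mathbb E[(\mathbf 1_{\{h_n\in\mathcal E\}}-\tfrac12)\hat T]\big|\le\tfrac12\sqrt F. \tag{12}
$$

### E.4 Completion of the proof

We now average over $(x_k,y_k)_{k\le n}$. The $r_k^2$ are i.i.d. $\chi^2_2$. Hence $Q\sim\chi^2_{2n}$ is independent of $(p_k)_{k\le n}$, and $p_k\sim\mathrm{Beta}(1,n-1)$. For $n\ge3$,

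$$
\mathbb E\sum_k\frac{p_k^2}{1-p_k}=n(n-1)\int_0^1p^2(1-p)^{n-3}\,dp=\frac2{n-2}\le\frac6n .
$$

Put $\bar\rho:=n\delta^2=8n\mu/m$ and $\beta:=\min\{\bar\rho,\bar\rho^2\}$. Since $\mathbb E Q^i\le Cn^i$ for $i\le3$,

$$
\mathbb E[\kappa\rho]\le C\beta,\qquad \mathbb E[\kappa\rho^2]\le C\beta\bar\rho .
$$

It follows that

$$
\mathbb E F\le C\beta\min\Big\{m,\ S+\frac mn+\frac{m\bar\rho}n\Big\}.
$$

Now $m\bar\rho/n=8\mu\le1$, and therefore also $\beta m/n\le1$. In addition, $\beta\le128/(m\psi)$. For an absolute constant $C_2\ge1$, we conclude that

$$
\mathbb E F\le\bar F:=C_2\Big(1+\frac{\min\{S,m\}}{m\psi}\Big).
$$

Set $\varphi_1:=1/(2\sqrt{\bar F})\le\frac12$. Integrate (12) over $[0,\varphi_1]$ and average over $(x_k,y_k)_{k\le n}$. Jensen's inequality gives, for every $\mathcal E$,

$$
|\mathbb P_{\varphi_1}(h_n\in\mathcal E)-\mathbb P_0(h_n\in\mathcal E)|\le\tfrac14 .
$$

Let $\mathcal E$ be the set of states with output $\hat\theta\ge\varphi_1/2$. Then

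$$
\mathbb P_0(h_n\in\mathcal E)+\mathbb P_{\varphi_1}(h_n\notin\mathcal E)\ge\tfrac34 .
$$

Since $\tan\varphi_1\ge\varphi_1$, each of these two events forces $|\hat\theta-\theta^*|\ge\varphi_1/2$ under its respective law. One of them has probability at least $3/8$. This probability is an average over $\sigma$, so the same bound holds for some fixed $\sigma$. Therefore

$$
\mathcal R(n,S)\ge\frac{\varphi_1^2}4=\frac1{16\bar F}\ge\frac1{32C_2}\min\Big\{1,\ \max\Big\{1,\frac mS\Big\}\psi\Big\}.\qquad∎
$$
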